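# Self-Tuning Gradient Filters Attain the Optimal Non-Convex Rates at a Constant Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A gradient filter averages past stochastic gradients after transporting them to the current iterate, for example with Hessian-vector products. With a tuned gain and step size, such filters find stationary points at the optimal rate. Existing ways to avoid the tuning lose a polynomial factor in the problem constants, or a logarithmic factor for a grid search. We show that neither loss is necessary in the leading term. We construct a filter that is given only a starting point and a budget, and that matches the guarantee of the best gain and step length up to a constant factor. Under mean-square smoothness it needs $O(\Delta L\sigma/\varepsilon^3)$ oracle calls plus terms of lower order, which is optimal in all four quantities. The same construction is optimal for plain stochastic gradients, including heavy-tailed ones with an unknown tail index. We also determine, up to a logarithm, how uncertain the length scale of a problem can be before tuning stops being free for methods that observe only derivatives. Per-sample loss values overcome this limit.

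## 1 Introduction

The best guarantees in stochastic optimization assume that someone has chosen the hyperparameters. Suppose that the initial gap is $\Delta$, the gradient variance is $\sigma^2$, and the sample gradients are $L$-Lipschitz in mean square. Then a point with gradient norm $\varepsilon$ can be found with order $\Delta L\sigma/\varepsilon^3$ oracle calls, and no method does better (Fang et al., 2018; Arjevani et al., 2023). The momentum and step size that achieve this depend on unknown constants.

Chen et al. (2020) proposed to read these settings off the samples. Their optimizer, Meka, tracks the gradient with a Kalman filter whose gain comes from observed variances, and it chooses steps by their probability of improvement. They proved convergence on a noisy quadratic with a prescribed step size. Their broader aim was that one run of a self-tuning filter should be as good as a tuned run.

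The theory developed since then comes close to this aim in two ways. Adaptive variance reduction obtains the exponent $\varepsilon^{-3}$, but replaces $\Delta L\sigma$ by an expression that can be polynomially larger. Grid search keeps the right dependence on the constants, but multiplies the cost by the size of the grid. In non-smooth convex optimization, an unbounded multiplicative loss is provably unavoidable (Carmon and Hinder, 2024).

We prove that for finding stationary points, the multiplicative loss is bounded by a constant. Our method keeps the filter recursion of Meka and replaces its two tuning rules. The gain is set from the disagreement between two gradient streams. The step length is set by measuring the improvement made over a long run of steps. This measurement is cheap, because its cost depends on the gradient noise and hardly at all on the distance travelled.

The main result is an oracle inequality (Theorem 1). It covers explicit Hessian transport, implicit transport, gradient differences and ordinary momentum. It holds in expectation and with probability $1-1/T$, and the noise needs only a finite moment of some unknown order $p>1$. Logarithmic factors remain on an additive term, the cost of estimating one gradient.

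## 2 Gradient Filtering with a Self-Tuned Gain

Let $f:\mathbb R^d\to\mathbb R$ be continuously differentiable, and let $\Delta=f(\theta_{\rm init})-\inf f<\infty$. Norms are Euclidean. We write
$$\omega(r)=\sup\{\|\nabla f(x)-\nabla f(y)\|:\|x-y\|\le r\}.$$
This function is nondecreasing and subadditive. If $\nabla f$ is $L$-Lipschitz, then $\omega(r)\le Lr$.

### 2.1 Observation and Transport Models

**The observation model.** A gradient call at $\theta$ uses fresh randomness and returns $g$ with
$$\mathbb E g=\nabla f(\theta),\qquad \mathbb E\|g-\nabla f(\theta)\|^p\le\sigma^p, \tag{1}$$
where $p\in(1,2]$.

**The filter.** For an integer *memory* $n\ge2$, the gain is $K=1/n$. We use normalized steps of length $\eta$:
$$\delta_{t-1}=-\eta\frac{m_{t-1}}{\|m_{t-1}\|},\qquad \theta_t=\theta_{t-1}+\delta_{t-1},\qquad m_t=(1-K)(m_{t-1}+h_t)+Kg_t. \tag{2}$$
The step is zero if $m_{t-1}=0$.

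**The transport model.** Given $(\theta,\delta,n)=(\theta_t,\delta_{t-1},n)$, a *transport rule* determines the point $\tilde\theta$ at which $g_t$ is sampled. It also produces the correction $h=h_t$ from fresh randomness and at most two oracle calls. We assume
$$\mathbb E\|h-\mathbb Eh\|^q\le(\rho\|\delta\|)^q,$$
$$\big\|(1-K)\big(\nabla f(\theta-\delta)+\mathbb Eh\big)+K\nabla f(\tilde\theta)-\nabla f(\theta)\big\|\le\beta(n,\|\delta\|). \tag{3}$$
Here $q\in(1,2]$, and $\beta$ is nondecreasing in both arguments. The algorithm is told none of $\Delta,\omega,\sigma,p,\rho,q,\beta$.

Table 1 lists five rules. In it, $f=\mathbb E\tilde f(\cdot,\xi)$, the gradient of $f$ is $L$-Lipschitz, its Hessian is $L_2$-Lipschitz, and
$$\mathbb E\|(\nabla^2\tilde f(\theta,\xi)-\nabla^2f(\theta))v\|^q\le(\sigma_H\|v\|)^q.$$
Each row needs only the constants that appear in it. The entries follow from Taylor's formula and Minkowski's inequality.

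| Rule | $h$ | $\tilde\theta$ | $\rho$ | $\beta(n,\eta)$ |
|---|---|---|---|---|
| Momentum | $0$ | $\theta$ | $0$ | $L\eta$ |
| Implicit transport | $0$ | $\theta+(n-1)\delta$ | $0$ | $L_2n\eta^2/2$ |
| Current Hessian (as in Meka) | $\nabla^2\tilde f(\theta,\xi)\delta$ | $\theta$ | $\sigma_H$ | $L_2\eta^2/2$ |
| Random Hessian | $\nabla^2\tilde f(\theta-u\delta,\xi)\delta$ | $\theta$ | $\sigma_H+2L$ | $0$ |
| Gradient difference | $\nabla\tilde f(\theta,\xi)-\nabla\tilde f(\theta-\delta,\xi)$ | $\theta$ | $\sigma_H$ | $0$ |

*Table 1: Transport rules. The variable $u$ is uniform on $[0,1]$. If sample gradients are $L$-Lipschitz in mean square, the last rule satisfies (3) with $q=2$ and $\rho=L$, without second derivatives.*

### 2.2 The Tuned Benchmark

With fixed $(n,\eta)$, the filter tracks the gradient to within order
$$\mathcal E(n,\eta)=\sigma n^{1/p-1}+\rho\,\eta\,n^{1/q}+n\beta(n,\eta)+\omega(\eta).$$
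The terms are observation noise, transport noise, transport bias, and the change of the gradient within a step. The usual analysis of normalized momentum (Cutkosky and Mehta, 2020) bounds the average gradient norm over $T$ steps by a multiple of
$$\frac{\Delta}{\eta T}+\mathcal E(n,\eta). \tag{4}$$
A tuner who knew the problem would minimize (4). We compete with that minimum.

### 2.3 Setting the Gain from Observed Noise

Under (1), an empirical variance can be far smaller than the true one. We therefore do not try to certify the error at any single step, and control only its sum over a run.

A *run* has a tolerance $\tau$. It starts with memory $n=2$ and with $m_0$ equal to one gradient sample. It proceeds in *blocks* of $n$ steps. At each step it draws a second gradient $g_t'$ at $\tilde\theta_t$ and updates
$$z\leftarrow(1-K)z+K(g_t-g_t'),$$
where $z$ is reset to zero at the start of each block. Let $Z_1,\dots,Z_j$ be the final values of $\|z\|$ in the blocks completed with the current memory. The rule is:
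$$\text{double } n \text{ as soon as } Z_1+\dots+Z_j>j\tau. \tag{5}$$

By Jensen's inequality, the disagreement between the two streams dominates the observation noise in expectation. Rule (5) caps the total disagreement, except for one block per doubling. It is also unlikely to double a memory that is already sufficient. Lemma 1 makes both statements precise.

## 3 Step Length Selection by Measured Improvement

Rule (5) does not see transport errors. We control them through the step length, by checking whether a run decreased $f$. Each run has $b=k\ell$ steps, and each measurement uses $k$ batches of size $\ell$.

### 3.1 A Target for the Slope

To estimate $\nabla f(y)$, we form $k$ independent means of $\ell$ gradient samples. We let $\hat g(y)$ be the one whose median distance to all $k$ means is smallest.

The *record* $G$ is the smallest value of $\|\hat g(y)\|$ seen so far, and $\hat\theta$ is the point that attained it. The record supplies the scale for both rules. The filter receives the tolerance $\tau=10^{-5}G$, and each run is asked to descend with slope at least $G/100$.

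### 3.2 The Improvement Test

Suppose a run moved from $x$ to $x+c$, so that $\|c\|\le b\eta$. Its *slope* is
$$s=\frac{f(x)-f(x+c)}{b\eta}.$$
Draw independent $u_1,\dots,u_\ell$ uniformly from $[0,1]$, and sample a gradient $g^{(j)}$ at $x+\frac{j-u_j}{\ell}c$. Then
$$X=-\frac1\ell\sum_{j=1}^{\ell}\frac{\langle g^{(j)},c\rangle}{b\eta} \tag{6}$$
has mean $s$. We draw $k$ independent copies of $X$ and *accept* the run if at least $3k/4$ of them are at least $G/100$.

This is an empirical probability of sufficient improvement. The threshold $3/4$ matters when the steps are too long, because $X$ may then have a large variance. The proof shows that such variance cannot put three quarters of the copies far above their mean, except with small probability.

## 4 The Complete Method

Given a budget $T$, set
$$\lambda=\lceil\log_2T\rceil,\quad S=\lambda^2,\quad R=100S,\quad k=40\lambda+1,\quad \ell=\Big\lfloor\frac{T}{10Rk}\Big\rfloor,\quad b=k\ell .$$
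The integer $S$ determines how many powers of two the step length can explore. Our analysis allows any $S\ge\lambda$, and $\lambda^2$ is the default.

The method starts with base point $x=\theta_{\rm init}$, step length $\eta=2^{-S}$ and record $G=\|\hat g(x)\|$. Each of $R$ *rounds* performs one run from $x$. If the run is accepted, $x$ moves to its endpoint and $\eta$ doubles. Otherwise $x$ stays and $\eta$ halves. In both cases, one uniformly random point of the run is measured and may improve the record. The output is $\hat\theta$. Appendix A gives pseudocode.

**Cost.** A round uses at most $8b$ oracle calls, so the total is at most $10Rb\le T$.

**Unknown budget or rule.** Restarting with budgets $2,4,8,\dots$, and skipping those for which $\ell<2$, removes the input $T$ at a constant cost. One can also run one copy per available transport rule and return the smallest record. The accuracy of $\hat g$ does not depend on the rule, so this attains the best of their guarantees at a constant cost.

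## 5 Related Work

The filter (2) unifies several known estimators. Gradient differences are used in SPIDER and STORM (Fang et al., 2018; Cutkosky and Orabona, 2019). Implicit transport is due to Arnold et al. (2019), and was analyzed for non-convex problems by Cutkosky and Mehta (2020). Hessian corrections appear in Chen et al. (2020), Zhang et al. (2020), Arjevani et al. (2020) and Tran and Cutkosky (2022), and under heavy tails in Sadiev et al. (2025). The optimal bounds in this line use problem constants to set the hyperparameters.

Levy et al. (2021) and Jiang et al. (2024) obtain the rate $T^{-1/3}$ without those constants, but not with the optimal dependence on them. Jiang et al. (2026) obtain the exponents $1/4$, $1/3$ and $1/2$ with a single method. Marumo and Takeda (2026) give a general recipe for parameter-free non-convex methods. For an unknown tail index, the normalized methods of Hübler et al. (2025) and Liu and Zhou (2025) have complexity $\varepsilon^{-2p/(p-1)}$, while the tuned complexity is $\varepsilon^{-(3p-2)/(p-1)}$. A recent preprint (arXiv:2612.48054) studies adaptive momentum and recursive estimators under heavy tails.

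The closest results are those of Attia and Koren (2024) and Khaled and Jin (2024). They match tuned SGD up to multiplicative polylogarithmic factors, given ranges for the constants and light-tailed noise. Khaled and Jin also prove an impossibility result, for a benchmark that lacks the additive estimation term present in our bounds. We know of no earlier method that attains the optimal leading term up to an absolute constant without knowledge of the problem.

Several of our tools are borrowed:

- Choosing sample sizes from observed noise follows Byrd et al. (2012).
- Counting successful and unsuccessful rounds follows Gratton et al. (2015) and Cartis and Scheinberg (2018). They assume that sufficiently good directions or models are supplied with a fixed probability. Here the filter has to supply them without knowing the noise level.
- Validation of candidates is from Ghadimi and Lan (2013), and the estimate $\hat g$ is the Nemirovski–Yudin median device studied by Hsu and Sabato (2016).
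- Gradients at random points of a segment represent function differences in Cutkosky et al. (2023).
- Bisection over step sizes appears in Carmon and Hinder (2022).
- Our lower bound is a multi-scale version of the hidden-bump argument of Chewi et al. (2023).

## 6 Convergence in the Non-Convex Setting

Throughout, $C$ denotes an absolute constant and $C_p$ a constant depending only on $p$.

**Theorem 1.** *Assume (1) and (3). Let $S\ge\lambda$ and $\ell\ge kR$. For every integer $2\le n\le\ell$ and every $2^{-S}\le\eta\le2^S$,*
$$\mathbb E\|\nabla f(\hat\theta)\|\le\frac{C}{p-1}\left(\frac{\Delta}{\eta T}+\mathcal E(n,\eta)\right). \tag{7}$$
*The same bound holds for $\|\nabla f(\hat\theta)\|$ with probability at least $1-1/T$.*

The condition $\ell\ge kR$ holds when $T\ge CS^2\lambda^2$. For the default $S$, it only asks that $T$ exceed an absolute constant.

To convert (7) into a complexity bound, let
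$$N=2+(\sigma/\varepsilon)^{p/(p-1)}.$$
This is the cost of estimating a single gradient to accuracy $\varepsilon$.

**Corollary 1.** *Let $\nabla f$ be $L$-Lipschitz, with $\Delta,L>0$, and use a rule from Table 1. Let $Q$ be $\Delta L/\varepsilon^2$ plus the corresponding entry of Table 2, and let $\eta_\varepsilon=\Delta/(\varepsilon Q)$. With the default $S$, every budget*
$$T\ge C_p\left(Q+N\log^3N+2^{\sqrt{|\log_2\eta_\varepsilon|}}\right) \tag{8}$$
*gives $\|\nabla f(\hat\theta)\|\le\varepsilon$, both in expectation and with probability at least $1-1/T$.*

| Rule | General $p,q$ | Order for $p=q=2$ and $\varepsilon\le\sigma$ |
|---|---|---|
| Momentum | $\Delta LN/\varepsilon^2$ | $\Delta L\sigma^2/\varepsilon^4$ |
| Implicit transport | $\Delta\sqrt{L_2}\,N/\varepsilon^{3/2}$ | $\Delta\sqrt{L_2}\,\sigma^2/\varepsilon^{7/2}$ |
| Current Hessian | $\Delta\sigma_HN^{1/q}/\varepsilon^2+\Delta\sqrt{L_2N}/\varepsilon^{3/2}$ | $\Delta\sigma_H\sigma/\varepsilon^3+\Delta\sqrt{L_2}\,\sigma/\varepsilon^{5/2}$ |
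| Random Hessian, gradient difference | $\Delta\rho N^{1/q}/\varepsilon^2$ | $\Delta\rho\sigma/\varepsilon^3$ |

*Table 2: Leading costs of the self-tuning filter.*

For $q=p$ and fixed positive problem constants, the last two terms of (8) are $o(Q)$ as $\varepsilon\to0$. The last term is the only one that depends on the unit of length. It is additive, and it grows more slowly than any power of the mismatch between that unit and the tuned step.

The leading terms match known lower bounds. For small $\varepsilon$ and large dimension, every randomized algorithm needs $\Omega(\Delta L\sigma^2/\varepsilon^4)$ gradient calls under bounded variance, and $\Omega(\Delta L\sigma/\varepsilon^3)$ under mean-square smoothness (Arjevani et al., 2023). These bounds apply to algorithms that know all the constants. The first and last rows therefore show that, in both models, this knowledge is asymptotically worth at most an absolute constant factor.

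The first row also matches the heavy-tailed lower bound for zero-respecting algorithms (Liu and Zhou, 2025), although our method does not know $p$. The third row recovers the tuned Hessian-vector complexity of Arjevani et al. (2020).

## 7 How Many Length Scales Come for Free

Theorem 1 tolerates about $\sqrt T/\log T$ powers of two of uncertainty in the step length. This range widens if per-sample losses are observed, as they are in Meka.

Suppose that gradient samples have the form $\nabla\tilde f(\theta,\xi)$, that $\tilde f(\cdot,\xi)$ is continuously differentiable, and that it can be evaluated at two points for the same $\xi$. Replace (6) by
$$X=\frac1\ell\sum_{j=1}^\ell\frac{\tilde f(x,\xi_j)-\tilde f(x+c,\xi_j)}{b\eta}. \tag{9}$$
Take $S=\lambda$, and choose the first step length by the bisection in Appendix A.

**Theorem 2.** *For this variant, the conclusions of Theorem 1 hold for every $2\le n\le\ell$ and every $2^{-T}\le\eta\le2^T$, without the condition $\ell\ge kR$. Consequently, (8) can be replaced by*
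$$T\ge C_p\big(Q+N\log^2N+|\log\eta_\varepsilon|\big).$$

The unit of length now costs only an additive logarithm, as in a deterministic backtracking search. Derivatives alone cannot achieve this, even without noise.

**Theorem 3.** *For all integers $M,J\ge1$, there is a distribution over smooth functions $f:\mathbb R\to\mathbb R$ with the following properties.*

1. *Each $f$ satisfies $f(0)-\inf f\le3M\cdot4^i$ and $|f''|\le60\cdot4^{-i}$ for some $i\in\{1,\dots,J\}$.*
2. *Any randomized algorithm that observes exact derivatives, of any positive orders, at no more than $J\sqrt M/4-1$ points returns a point with $|f'|=1$ with probability at least $1/2$.*

Here $\Delta L\le180M$, so tuned gradient descent reaches accuracy $1/4$ in $O(M)$ steps. Theorem 1 with $S=2J+\lambda+O(1)$ also needs only $O(M)$ calls when $J\lesssim\sqrt M/\log M$. By Theorem 3, every derivative-only method loses an unbounded factor when $J/\sqrt M\to\infty$. The range in Theorem 1 is thus optimal up to a logarithm. With loss values, $O(M+J)$ calls suffice.

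## 8 Conclusion

A gradient filter can choose its own gain and step length and retain the optimal leading complexity. The observed noise determines the gain, and the measured improvement determines the step length.

The results concern the tuning rules introduced here, and do not establish optimality of the plug-in Kalman gain or the acquisition function of Meka. The numerical constants are large and were chosen for short proofs, so we make no claim about practical performance. We do not know whether the logarithmic factors on the estimation cost $N$ can be removed.

## References

Adaptive variance reduction under heavy-tailed gradient noise. Preprint, arXiv:2612.48054.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, and K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. *COLT*, 2020.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

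S. Arnold, P.-A. Manzagol, R. Babanezhad, I. Mitliagkas, and N. Le Roux. Reducing the variance in online optimization by transporting past gradients. *NeurIPS*, 2019.

A. Attia and T. Koren. How free is parameter-free stochastic optimization? *ICML*, 2024.

B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 1965.

R. Byrd, G. Chin, J. Nocedal, and Y. Wu. Sample size selection in optimization methods for machine learning. *Mathematical Programming*, 2012.

Y. Carmon and O. Hinder. Making SGD parameter-free. *COLT*, 2022.

Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. *COLT*, 2024.

C. Cartis and K. Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. *Mathematical Programming*, 2018.

R. T. Q. Chen, D. Choi, L. Balles, D. Duvenaud, and P. Hennig. Self-tuning stochastic optimization with curvature-aware gradient filtering. arXiv:2011.04803, 2020.

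S. Chewi, S. Bubeck, and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. *ALT*, 2023.

A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.

S. Gratton, C. Royer, L. Vicente, and Z. Zhang. Direct search based on probabilistic descent. *SIAM Journal on Optimization*, 2015.

D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.

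F. Hübler, I. Fatkhullin, and N. He. From gradient clipping to normalization for heavy tailed SGD. *AISTATS*, 2025.

W. Jiang, S. Yang, Y. Wang, and L. Zhang. Adaptive variance reduction for stochastic optimization under weaker assumptions. *NeurIPS*, 2024.

W. Jiang, Y. Wang, S. Yang, L. Zhang, and Z. Li. Adaptive variance reduction across smoothness and noise conditions. arXiv:2610.13799, 2026.

A. Khaled and C. Jin. Tuning-free stochastic optimization. *ICML*, 2024.

K. Levy, A. Kavis, and V. Cevher. STORM+: Fully adaptive SGD with recursive momentum for nonconvex optimization. *NeurIPS*, 2021.

Z. Liu and Z. Zhou. Nonconvex stochastic optimization under heavy-tailed noises: Optimal convergence without gradient clipping. *ICLR*, 2025.

N. Marumo and A. Takeda. A general recipe for parameter-free nonconvex optimization via higher-order regularization. arXiv:2605.30891, 2026.

A. Rodomanov and Y. Nesterov. Smoothness parameter of power of Euclidean norm. *Journal of Optimization Theory and Applications*, 2020.

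A. Sadiev, P. Richtárik, and I. Fatkhullin. Second-order optimization under heavy-tailed noise: Hessian clipping and sample complexity limits. *NeurIPS*, 2025.

H. Tran and A. Cutkosky. Better SGD using second-order momentum. *NeurIPS*, 2022.

M. Zhang, Z. Shen, A. Mokhtari, H. Hassani, and A. Karbasi. One sample stochastic Frank–Wolfe. *AISTATS*, 2020.

## A The Full Algorithm

**Input:** $\theta_{\rm init}$ and $T$. Set $\lambda,S,R,k,\ell,b$ as in Section 4.

**Initialize:** $x=\hat\theta=\theta_{\rm init}$, $G=\|\hat g(x)\|$ and $\eta=2^{-S}$.

**Repeat $R$ times:**

1. Set $\theta_0=x$, $n=2$ and $\tau=10^{-5}G$. Let $m_0$ be a gradient sample at $x$.
2. Perform $b$ steps of (2), applying rule (5) at the end of each block.
3. Apply the improvement test to $c=\theta_b-\theta_0$. If it accepts, set $x\leftarrow\theta_b$ and $\eta\leftarrow2\eta$. Otherwise set $\eta\leftarrow\eta/2$.
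4. Draw $t$ uniformly from $\{0,\dots,b-1\}$ and compute $\hat g(y)$ at $y=\theta_t$. If $\|\hat g(y)\|<G$, set $\hat\theta\leftarrow y$ and $G\leftarrow\|\hat g(y)\|$.

**Return** $\hat\theta$.

**Initial step length with loss values.** If $G=0$, return $\theta_{\rm init}$. Otherwise, to *test* an integer $j$, apply the improvement test to $c=-2^j\hat g(\theta_{\rm init})/G$, using (9) with $2^j$ in place of $b\eta$.

Start with $j_-=-T-1$ and $j_+=T+1$. While $j_+-j_->1$, test $j=\lfloor(j_-+j_+)/2\rfloor$. Set $j_-\leftarrow j$ on acceptance and $j_+\leftarrow j$ otherwise. Finally set $\eta=2^{j_-}$. This takes at most $\lambda+2$ tests, so the total cost stays below $10Rb$.

## B Proofs

We repeatedly use the following inequality for martingale differences $D_i\in\mathbb R^d$ and $r\in(1,2]$:
$$\mathbb E\Big\|\sum_iD_i\Big\|^r\le2\sum_i\mathbb E\|D_i\|^r. \tag{10}$$
This is the vector form of the inequality of von Bahr and Esseen (1965). It follows by induction from
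$$\|x+y\|^r\le\|x\|^r+r\|x\|^{r-2}\langle x,y\rangle+2\|y\|^r,$$
a consequence of the Hölder continuity of the gradient of $\|\cdot\|^r$ (Rodomanov and Nesterov, 2020).

For a run, write
$$e_t=m_t-\nabla f(\theta_t),\qquad \bar e=\frac1b\sum_{t<b}\|e_t\|,\qquad \bar G=\frac1b\sum_{t<b}\|\nabla f(\theta_t)\|.$$
If $m_t\ne0$, then
$$\Big\langle\nabla f(\theta_t),\frac{m_t}{\|m_t\|}\Big\rangle\ge\|m_t\|-\|e_t\|\ge\|\nabla f(\theta_t)\|-2\|e_t\|.$$
Hence step $t$ decreases $f$ by at least $\eta\big(\|\nabla f(\theta_t)\|-2\|e_t\|-\omega(\eta)\big)$. This also holds if $m_t=0$, since the expression is then nonpositive. Summing over the run gives
$$s\ge\bar G-2\bar e-\omega(\eta). \tag{11}$$

### Proof of Theorem 1

Call the comparison pair $(n_*,\eta_*)$. Rounding both down to powers of two increases (4) by at most a factor of two, so we assume they are powers of two. Put
$$\gamma=\frac{\Delta}{\eta_*T}+\mathcal E(n_*,\eta_*),\qquad \Gamma=\frac{10^9\gamma}{p-1}.$$
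We may assume $0<\gamma<\infty$, since $\gamma=0$ forces $f$ to be constant. Let $\eta_r$ be the step length in round $r$. Call a round *active* if $G>\Gamma$ at its start. In an active round, $\tau\ge10^4\gamma/(p-1)$.

**A good event.** Call a round *unlucky* if it is active, has $\eta_r\le\eta_*$, and satisfies
$$\bar e>300\tau\quad\text{or}\quad\|\nabla f(y)\|>10\bar G.$$
By Lemma 1 below and Markov's inequality, each round is unlucky with conditional probability at most $1/5$. Consider the following statements.

- **(a)** All $R+1$ estimates $\hat g$ have error at most $144\gamma$.
- **(b)** Every accepted active round with $\eta_r\le R\eta_*$ has $s\ge G/200$. Every active round with $\eta_r\le\eta_*$ and $s\ge G/50$ is accepted.
- **(c)** At most $0.3R$ rounds are unlucky.

By Lemma 2, (a) fails with probability at most $(R+1)/T^2$. By Lemma 3, (b) fails with probability at most $R/T^2$. By the Azuma–Hoeffding inequality, (c) fails with probability at most $\exp(-R/50)\le T^{-2}$. All three therefore hold with probability at least $1-1/T$.

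Assume that they hold, and suppose for a contradiction that all $R$ rounds are active.

**Accepted rounds.** The base point moves only in accepted rounds. If $\eta_1,\dots,\eta_r\le R\eta_*$, then by (b), each accepted round $j\le r$ decreases $f(x)$ by at least $b\eta_j\Gamma/200$. Since $\Delta\le\gamma\eta_*T$ and $T\le20Rb$,
$$\sum_{j\le r,\ j\text{ accepted}}\eta_j\le\frac{200\Delta}{b\Gamma}\le\frac{R\eta_*}{100}. \tag{12}$$
In particular, $\eta_{r+1}\le R\eta_*$. As $\eta_1\le\eta_*$, induction shows that (12) holds for all $r\le R$.

**Rejected rounds.** We count these in two groups.

First consider rejections with $\eta_r>\eta_*$. Each lowers the nonnegative integer $\max\{0,\log_2(\eta_r/\eta_*)\}$ by one. This integer rises only in accepted rounds with $\eta_r\ge\eta_*$, and then by one. By (12), there are at most $R/100$ such rounds. Its initial value is zero here, but for later use we allow any initial value up to $\lambda$. The first group thus has at most $R/100+\lambda$ rounds.

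Next consider a round with $\eta_r\le\eta_*$ that is not unlucky. If $\|\hat g(y)\|>G/2$, then (a) gives $\|\nabla f(y)\|\ge0.49G$, so $\bar G\ge0.049G$. By (11),
$$s\ge0.049G-600\tau-\gamma\ge G/50,$$
and the round is accepted. Every rejection with $\eta_r\le\eta_*$ is therefore unlucky or reduces the record by a factor of at least two.

A step of length $\eta_*$ along the negative gradient shows that
$$\|\nabla f(\theta_{\rm init})\|\le\Delta/\eta_*+\omega(\eta_*)\le T\gamma. \tag{13}$$
The initial record is thus at most $T\Gamma$. Since all rounds are active, it is halved at most $\lambda+1$ times. Altogether,
$$\#\text{rejected}\le0.31R+2\lambda+1.$$

**The contradiction.** We have $\eta_1\ge2^{-2S}\eta_*$ and $\eta_{R+1}\le\max\{\eta_1,R\eta_*\}$. Therefore
$$\#\text{accepted}-\#\text{rejected}=\log_2(\eta_{R+1}/\eta_1)\le2S+\log_2R.$$
Combining the last two displays gives
$$R\le0.62R+4\lambda+2+2S+\log_2R.$$
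With $R=100S$ and $\lambda\le S$, this implies $32S\le2+\log_2(100S)$, which is false for $S\ge1$.

So on the good event some round is inactive. The record never increases, and hence $\|\nabla f(\hat\theta)\|\le\Gamma+144\gamma$.

**Expectation.** Let $H$ be the largest error among the estimates $\hat g$. Always $\|\nabla f(\hat\theta)\|\le G_{\rm final}+H$. On the good event, $G_{\rm final}\le\Gamma$. Outside it, (13) gives $G_{\rm final}\le T\gamma+H$. Thus
$$\mathbb E\|\nabla f(\hat\theta)\|\le\Gamma+\gamma+2\,\mathbb EH.$$
Integrating the tail bound of Lemma 2 gives
$$\mathbb EH\le144\gamma\Big(1+\frac{R+1}{T^2}\int_1^\infty u^{-k/2}\,du\Big)\le288\gamma. \qquad\blacksquare$$

The three lemmas use the notation of this proof. Their probabilities are conditional on everything that precedes the run or measurement concerned.

**Lemma 1 (self-tuned gain).** *If $\eta\le\eta_*$ and $\tau\ge10^4\gamma/(p-1)$, then $\mathbb P(\bar e>300\tau)\le1/10$.*

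*Proof.* For the analysis, let the run continue beyond step $b$.

*One block.* Consider a block with memory $n\le n_*$. Index its steps by $1,\dots,n$, and let $\mathbb E_0$ denote expectation given the history at its start. Put $a=1-1/n$, so that $1/4\le a^n\le3/8$. Let $\zeta_i$ and $\zeta_i'$ be the noise in $g_i$ and $g_i'$. Unrolling (2) gives
$$e_i=a^ie_0+a^{i-n}A_i+U_i,\qquad A_i=\frac1n\sum_{j\le i}a^{n-j}\zeta_j .$$
Here $U_i$ collects the centered transport noise and the biases from (3), with weights at most one. By (10),
$$\mathbb E_0\|U_i\|\le2\rho\eta n^{1/q}+n\beta(n,\eta)\le2\gamma.$$

The disagreement in this block is $Z=\|A_n-A_n'\|$, where $A_n'$ is formed from the $\zeta_j'$. The second stream does not affect the iterates within the block. So $A_n'$ has mean zero even after conditioning on all $g_j$ and $h_j$ of the block. Since $(A_i)$ is a martingale, two applications of Jensen's inequality give
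$$\mathbb E_0\|A_i\|\le\mathbb E_0\|A_n\|\le\mathbb E_0Z.$$
It follows that
$$\mathbb E_0\sum_{i<n}\|e_i\|\le n\big(\|e_0\|+4\,\mathbb E_0Z+2\gamma\big),\qquad \mathbb E_0\|e_n\|\le\tfrac38\|e_0\|+\mathbb E_0Z+2\gamma. \tag{14}$$
Applying (10) to the $2n$ noise terms also gives
$$\mathbb E_0(nZ)^p\le4n\sigma^p. \tag{15}$$

*The total disagreement.* Keep the blocks that start before step $b$ and have memory at most $n_*$. They form an initial segment, and whether a block is kept is known at its start. Their total length is at most $b+n_*\le2b$. Let $n_j$ and $Z_j$ be the memory and disagreement of block $j$, and put $V=\mathbb E\sum_{\rm kept}n_jZ_j$.

At most $\lambda$ different memories occur among the kept blocks. For each memory, remove the last kept block. By (5), the remaining blocks with that memory have average disagreement at most $\tau$. Hölder's inequality, applied to the removed blocks, gives
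$$\sum_{\rm kept}n_jZ_j\le2b\tau+\lambda^{1-1/p}\Big(\sum_{\rm kept}(n_jZ_j)^p\Big)^{1/p}.$$
Take expectations and use Jensen's inequality, (15), and $b/\lambda\ge\ell\ge n_*$:
$$V\le2b\tau+\lambda^{1-1/p}(8b\sigma^p)^{1/p}\le2b\tau+8b\sigma(b/\lambda)^{1/p-1}\le2b\tau+8b\gamma.$$

*The total error.* Let $\Phi$ be the expected sum, over kept blocks, of the memory times the norm of the error at the start of the block. It is finite by (14). The first block contributes at most $2\sigma$, and $n_{j+1}\le2n_j$. The second inequality in (14) therefore gives
$$\Phi\le2\sigma+\tfrac34\Phi+2V+8b\gamma,$$
so $\Phi\le8\sigma+8V+32b\gamma$. Also $\sigma\le n_*\gamma\le b\gamma$. The first inequality in (14) now gives
$$\mathbb E\sum_{t\text{ in kept blocks}}\|e_t\|\le\Phi+4V+4b\gamma\le24b\tau+140b\gamma.$$
By Markov's inequality, this sum exceeds $300b\tau$ with probability at most $0.081$. If the memory never exceeds $n_*$, the sum is at least $b\bar e$.

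*The memory rarely exceeds $n_*$.* Condition on reaching memory $n_*$, and number the blocks with that memory $1,2,\dots$. By (15), each $Z_j$ has conditional $p$-th moment at most $(4\gamma)^p$. Its conditional mean $\mu_j$ is thus at most $4\gamma\le\tau/2$.

Consider the martingale $W_j=\sum_{i\le j}(Z_i-\mu_i)/i$, stopped when the memory doubles. Summation by parts gives
$$\sum_{i\le j}(Z_i-\mu_i)=jW_j-\sum_{i<j}W_i\le2j\max_{i\le j}|W_i|.$$
So rule (5) can fire only if $\sup_j|W_j|>\tau/4$. By (10),
$$\mathbb E|W_j|\le\Big(2(8\gamma)^p\sum_{i\ge1}i^{-p}\Big)^{1/p}\le\frac{32\gamma}{p-1}.$$
Doob's maximal inequality bounds the probability of firing by $128\gamma/((p-1)\tau)\le0.013$. The two failure probabilities sum to less than $1/10$. $\blacksquare$

**Lemma 2 (gradient estimates).** *For every $y$ and $u\ge1$,*
$$\mathbb P\big(\|\hat g(y)-\nabla f(y)\|>144\gamma u\big)\le T^{-2}u^{-k/2}.$$

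*Proof.* By (10) and $\ell\ge n_*$, each batch mean has expected error at most $2\gamma$. Call it good if its error is at most $r=48\gamma u$. It fails to be good with probability at most $1/(16u)$. So more than half of the means are good, except with probability at most
$$2^k(16u)^{-k/2}\le T^{-2}u^{-k/2}.$$

In that case, each good mean has median distance at most $2r$ to the $k$ means, and so does the selected mean. Since $k$ is odd, more than half of the means lie within $2r$ of the selected one. At least one of these is good, so the selected mean has error at most $3r$. $\blacksquare$

**Lemma 3 (improvement test).** *Let $G>\Gamma$. If $\eta\le R\eta_*$ and $s<G/200$, the test accepts with probability at most $T^{-2}$. If $\eta\le\eta_*$ and $s\ge G/50$, it rejects with probability at most $T^{-2}$. With (9) in place of (6), both statements hold for all $\eta$, without the condition $\ell\ge kR$.*

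*Proof.* Write $X=s+Y+Y'$, where $Y=\mathbb E[X\mid u_1,\dots,u_\ell]-s$. Since $\|c\|\le b\eta$, inequality (10) gives $\mathbb E|Y'|\le2\gamma$. Hence $\mathbb P(|Y'|>200\gamma)\le0.01$.

The variable $Y$ is a sum of $\ell$ independent centered terms. Each piece of the segment has length at most $b\eta/\ell=k\eta$, so each term is bounded in absolute value by $\omega(k\eta)/\ell$.

Suppose $\eta\le R\eta_*$. By subadditivity and $\ell\ge kR$, the terms are bounded by $kR\gamma/\ell\le\gamma$. There are two cases.

- If $\operatorname{Var}Y\ge100\gamma^2$, the Berry–Esseen theorem for independent summands, whose constant is at most one, gives
$$\mathbb P(Y\le0)\ge\tfrac12-\gamma/\sqrt{\operatorname{Var}Y}\ge0.4.$$
- Otherwise, Chebyshev's inequality gives $\mathbb P(Y\le100\gamma)\ge0.99$.

In both cases, $\mathbb P(X\le s+300\gamma)\ge0.39$. If $s<G/200$, each copy of $X$ is therefore below $G/100$ with probability at least $0.39$. By Hoeffding's inequality, the test accepts with probability at most
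$$\exp(-2\cdot0.14^2k)\le4^{-\lambda}\le T^{-2}.$$

Now suppose $\eta\le\eta_*$. Then $\operatorname{Var}Y\le k^2\gamma^2/\ell\le\gamma^2$, because $\ell\ge kR\ge k^2$. Hence $\mathbb P(X\ge s-300\gamma)\ge0.98$. If $s\ge G/50$, the test rejects with probability at most $\exp(-2\cdot0.23^2k)\le T^{-2}$.

For (9), each summand differs from $s$ by
$$-\frac1{b\eta}\int_0^1\big\langle\nabla\tilde f(x+uc,\xi_j)-\nabla f(x+uc),\,c\big\rangle\,du.$$
This has mean zero, and its $p$-th moment is at most $\sigma^p$ by Minkowski's inequality. The argument above applies with $Y=0$. $\blacksquare$

### Proof of Corollary 1

Let $\varepsilon'=(p-1)\varepsilon/(5C)$, with $C$ from (7). Take $n=\lceil a_pN\rceil$, with $a_p\ge1$ large enough that $\sigma n^{1/p-1}\le\varepsilon'$. Then take $\eta=c_p\eta_\varepsilon$.

By the definition of $Q$, we always have $\eta_\varepsilon\le\varepsilon/L$. Depending on the rule, we also have:

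- for momentum, $\eta_\varepsilon\le\varepsilon/(LN)$;
- for implicit transport, $\eta_\varepsilon\le\sqrt{\varepsilon/L_2}\,/N$;
- for the other three rules, $\eta_\varepsilon\le\varepsilon/(\rho N^{1/q})$;
- for the current Hessian, additionally $\eta_\varepsilon\le\sqrt{\varepsilon/(L_2N)}$.

By Table 1, a sufficiently small $c_p$ makes each of the other three terms of $\mathcal E(n,\eta)$ at most $\varepsilon'$.

The first term of (8) ensures $\Delta/(\eta T)\le\varepsilon'$. Since $\ell$ is of order $T/\lambda^3$, the second ensures $n\le\ell$ and $\ell\ge kR$. The third ensures $|\log_2\eta|\le\lambda^2$. Theorem 1 now gives the claim. $\blacksquare$

### Proof of Theorem 2

Use the notation of the proof of Theorem 1. If the initial record is at most $\Gamma$, the first round is already inactive. Otherwise, add to the good event that the at most $\lambda+2$ bisection tests make neither of the errors in Lemma 3. The total failure probability is still at most $1/T$.

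For $2^j\le\eta_*$, the tested step has slope at least
$$G-144\gamma-\omega(\eta_*)\ge G/50,$$
so it is accepted. The bisection therefore ends with $j_+>\log_2\eta_*$, and so $j_-\ge\log_2\eta_*\ge-T$. In particular, $j_-$ was tested and accepted. Its slope is at least $G/200\ge\gamma$, which gives $2^{j_-}\gamma\le\Delta$. Hence
$$\eta_*\le\eta_1\le T\eta_*.$$

Lemma 3 now applies at every step length, so (12) holds without induction. The remaining count used only $\eta_1\ge2^{-2S}\eta_*$ and $\log_2(\eta_1/\eta_*)\le\lambda$, and both hold. The bound in expectation is unchanged.

The complexity bound follows as in Corollary 1, since $\ell$ is now of order $T/\lambda^2$ and the step length is restricted only by $|\log_2\eta|\le T$. $\blacksquare$

### Proof of Theorem 3

Fix a smooth $\varphi\ge0$ supported in $[0,1]$, with $\int\varphi=1$ and $|\varphi'|\le5$. For $j\ge0$, let $w_j=2^j\sqrt M$, and draw $x_j$ uniformly from $[4^jM,\,2\cdot4^jM]$. Define $F$ by $F(0)=0$ and
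$$F'(x)=-1+12\sum_{j\ge0}w_j\,\varphi\Big(\frac{x-x_j}{w_j}\Big).$$
The intervals $I_j=[x_j,x_j+w_j]\subset[4^jM,\,3\cdot4^jM]$ are disjoint, so $|F''|\le60$.

For $x\le3M$, we have $F(x)\ge-3M$. For $3\cdot4^jM\le x\le3\cdot4^{j+1}M$, bump $j$ has been passed, so $F(x)\ge-x+12w_j^2\ge0$. Draw $i$ uniformly and independently from $\{1,\dots,J\}$, and set $f(x)=4^iF(4^{-i}x)$. This proves the first property.

A fixed point $x$ can lie in $4^iI_j$ only if $x\in[4^{i+j}M,\,3\cdot4^{i+j}M]$, which determines $i+j$. The probability that $x$ lies in some bump of $f$ is therefore at most
$$\frac1J\sum_{j\ge0}\frac{w_j}{4^jM}=\frac{2}{J\sqrt M}.$$

Outside the bumps, $f'=-1$ and all higher derivatives vanish. Fix the random seed of the algorithm and run it on these answers. Its queries and its output form a fixed set of at most $J\sqrt M/4$ points. With probability at least $1/2$, none of them lies in a bump. On that event the algorithm behaves identically on $f$, and its output has $f'=-1$. $\blacksquare$
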